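\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\dist[1]{\langle#1\rangle}
\newcommand\QQ{\mathbb{Q}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\eps{\varepsilon}

\title{Hilbert's Third Problem for Loaded Dice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A binarization tree turns the rolls of a loaded die into rolls of other dice,
exactly and reversibly, and it preserves entropy. We study the converse, which
is Hilbert's third problem with entropy in place of volume. Call two dice
congruent if finitely many trees and deals of a sequence into subsequences, run
forward or backward, convert one into the other with nothing left over. We prove
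that dice with rational probabilities are congruent if and only if they have the
same entropy. The conversion is an exact, invertible, linear-time algorithm made
of fixed finite tables and queues. For real probabilities, with irrational
dealing proportions allowed, congruence is decided by a Dehn invariant and by
the semifield that the probabilities generate. No biased coin is congruent to
fair bits, so finitely many trees cannot replace the infinite recursion of Peres
algorithm. For a coin of unknown bias $p$, every identity
$H(p)=\sum w_i(p)H(f_i(p))$ in rational functions over $\QQ$, with bounded
positive weights, is realized by one such algorithm for all $p$, up to an
arbitrarily small fraction that is returned as tosses of the same coin.
\end{abstract}

\section{Introduction}
Let a coin show heads with probability $p$ and tails with probability $q=1-p$,
and read its tosses $x$ in pairs. The order within an unequal pair is a fair
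bit~\cite{vN}; write $\Psi_1(x)$ for these bits. Peres~\cite{Peres} kept two more
sequences: $u(x)$ records which pairs are unequal, and $v(x)$ lists the values of
the equal pairs. He then applied the same rule to both,
\[
\Psi(x)=\Psi_1(x)*\Psi(u(x))*\Psi(v(x)),
\]
where $*$ denotes concatenation. One round loses no entropy, because
\begin{equation}\label{eq:peres}
H(p)=pq+\tfrac12H(2pq)+\tfrac12(p^2+q^2)\,H\!\left(\frac{p^2}{p^2+q^2}\right),
\end{equation}
and the output rate tends to $H(p)=-p\lg p-q\lg q$ as the depth grows.

Pae~\cite{Pae18} explained this algorithm by a \emph{binarization tree}, whose
leaves are the faces of a die and whose nodes each record the branches taken
there. Every such tree gives both an exact algorithm and an entropy identity like
\eqref{eq:peres}, and he found new Peres-style recursions in this way. A tree can
also be run backward, assembling a die from its nodes~\cite{Pae16}.

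Trees thus preserve entropy much as cutting and reassembling preserves volume.
Peres algorithm resembles Euclid's treatment of the pyramid, which is cut into
two prisms and two smaller pyramids without end. Hilbert's third problem asked
whether such an infinite process can be avoided. Dehn~\cite{Dehn} found an
invariant showing that it cannot, and Sydler~\cite{Sydler} proved that there is
no further obstruction. The same questions arise for dice. Is the infinite
recursion necessary? Which dice can be converted into each other by finitely many
trees? Does every entropy identity come from an algorithm built of trees?

We call two collections of dice \emph{congruent} if they are related by finitely
many trees and deals (Definition~\ref{def:cong}). A congruence is an exact,
invertible conversion that runs in linear time on fixed finite tables and queues.
The results are as follows.
\begin{itemize}
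\item For rational probabilities and rates, entropy is the only invariant
(Theorem~\ref{thm:rational}). For instance, three tosses of a $1/3$-coin together
with four tosses of a $1/4$-coin are congruent to six fair bits.
\item For real probabilities, if irrational dealing proportions are allowed, two
dice are congruent exactly when they have the same \emph{Dehn invariant}
$\sum z_i\otimes z_i^{-1}$ and their probabilities generate the same semifield.
For algebraic probabilities, entropy can replace the Dehn invariant and
irrational proportions are not needed (Theorem~\ref{thm:real}).
\item No biased coin is congruent to fair bits, even if its bias is known
(Theorem~\ref{thm:infinite}).
\item For a coin of unknown bias, every identity of the form \eqref{eq:peres}, in
rational functions over $\QQ$ with bounded positive weights, comes from a
congruence that does not depend on $p$, provided that an arbitrarily small
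fraction is returned as $p$-tosses (Theorem~\ref{thm:coin}). Each such identity
therefore gives an exact recursive extractor (Corollary~\ref{cor:rec}). Nothing
need be returned when the target is a single die of entropy $kH(p)$
(Theorem~\ref{thm:single}). For an unknown die with more faces we prove a weaker
form, for subtraction-free rational functions and with a converted fraction that
depends on the distribution (Theorem~\ref{thm:die}).
\end{itemize}
Exactness here means that the infinite output sequences have exactly the
prescribed law, so the number of inputs used for $n$ outputs is random. We do not
try to make the networks small.

The closest earlier constructions are Meshalkin's code~\cite{Mesh} between
$\dist{\frac12,\frac18,\frac18,\frac18,\frac18}$ and
$\dist{\frac14,\frac14,\frac14,\frac14}$ and its extension to further special
families by Blum and Hanson~\cite{BH}. The isomorphisms of
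Ornstein~\cite{Orn} and of Keane and Smorodinsky~\cite{KS} apply to all dice of
equal entropy, but use infinitely many codes of growing size. All of these
commute with the shift, which we do not require. The interval
algorithm~\cite{HH} reaches the entropy bound with arithmetic of unbounded
precision, while bounded memory in general forces a loss~\cite{DS}.
Garivier~\cite{Gar} studies the original Peres recursion as a bijection on finite
strings.

The algebraic link between entropy and Hilbert's third problem is due to
Cathelineau and Kontsevich~\cite{Cath,Kon}; see also~\cite{IK}. It rests on a
theorem of Jessen, Karpf and Thorup~\cite{JKT}, of which
Lemma~\ref{lem:cocycle} is a version. That theory concerns formal differences,
in which probabilities and weights may be negative. The work here is to make
every step an operation on actual dice, to remove the auxiliary dice that a
formal difference conceals, and to do so uniformly in an unknown bias.

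\section{Binarization Trees and Congruence}
We first define congruence and its invariants. We then give the lemmas from which
the main theorems are assembled, and return to Peres algorithm.

\subsection{Streams and Moves}
A \emph{die} is a vector $Z=\dist{z_1,\dots,z_m}$ of $m\ge2$ positive
probabilities with sum 1. The names of its faces do not matter. We write $U_m$
for the fair die, and $Z\times Z'$ and $Z^k$ for independent products. The
\emph{semifield} $S(Z)$ is the smallest set that contains the $z_i$ and is closed
under addition, multiplication and division. It contains the positive rationals.

There are two settings. In the \emph{known} setting, probabilities and rates are
positive reals, and we put $F=\RR$. In the \emph{unknown} setting, a source
$X=\dist{p_1,\dots,p_m}$ ranges over all positive distributions, probabilities
and rates are functions belonging to $S(X)$, and $F=\QQ(p_1,\dots,p_{m-1})$.
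Equalities and inequalities must then hold for every distribution.

A \emph{stream} $wZ$, also written $\dist{wz_1,\dots,wz_m}$, is an infinite
sequence of independent rolls of $Z$, supplied at a \emph{rate} of $w$ rolls per
unit time. We identify $Z$ with the stream of rate 1. A \emph{system} is a finite
formal sum of mutually independent streams. The system $a\alpha$ is $\alpha$ with
all rates multiplied by $a$.

A \emph{binarization tree} over $Z$ is a rooted tree whose leaves are the faces
of $Z$ and whose internal nodes have at least two children. For an internal node
$v$, let $P(v)$ be the probability of the leaves below $v$, and let $\pi(v)$ be
the conditional distribution of the branch taken at $v$.

\begin{definition}\label{def:cong}
Systems $\alpha$ and $\beta$ are \emph{congruent}, $\alpha\sim\beta$, if they are
connected by finitely many of the following moves and their inverses.
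\begin{itemize}
\item[\rm(T)] \emph{Tree:} $wZ\to\sum_v wP(v)\,\pi(v)$. Each node lists the
branches taken by the rolls that pass through it.
\item[\rm(P)] \emph{Periodic deal:} $wZ\to cwZ+(1-c)wZ$, for a rational
$c\in(0,1)$. The $n$th roll goes to the first stream if
$\lfloor cn\rfloor>\lfloor c(n-1)\rfloor$.
\item[\rm(C)] \emph{Controlled deal:} $wZ+w'C\to\sum_i c_iwZ+w'C$, for a die
$C=\dist{c_1,\dots,c_k}$ and $w\le w'$. The $n$th roll of $Z$ goes to the stream
named by the $n$th roll of the control $C$, which is kept.
\end{itemize}
We write $\gamma\preceq\alpha$ if $\alpha\sim\gamma+\delta$ for some possibly
empty system $\delta$. In the known setting we write $\alpha\approx\beta$ when
irrational $c$ are also allowed in {\rm(P)}.
\end{definition}

Congruences can be added, and all their rates can be multiplied by a common
factor. A move (C) followed by a backward tree gives $Z+C\sim C\times Z$. Hence
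$kZ\sim Z^k$, so reading a stream in blocks is a congruence.

\begin{lemma}[Network Lemma]\label{lem:network}
If $\alpha\sim\beta$, then there is a bijection, defined almost everywhere, that
carries the sequences of $\alpha$ to sequences with exactly the law of $\beta$.
It and its inverse are computed by finite acyclic networks of finite-state
devices joined by queues. In the unknown setting the networks do not depend on
the distribution. Almost surely, the first $wt$ symbols of every output of rate
$w$ are obtained in time $O(t)$ from the first $w't+O(\sqrt{t\log\log t})$
symbols of every input of rate $w'$.
\end{lemma}
\begin{proof}
The claims are preserved by composition, so consider one move. For (T), start
with independent sequences at the nodes. Walk repeatedly from the root to a leaf,
using at each node its first unused symbol. Every symbol is fresh when used, so
the leaves reached are independent rolls of $Z$. Almost surely every symbol is
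eventually used, so this map is inverse to the forward one. This is the structure
lemma of~\cite{Pae18} for infinite sequences. The move (P), and the move (C) once
the control sequence is fixed, only rearrange independent rolls.

By the law of the iterated logarithm, $n$ rolls visit a node $v$ a total of
$P(v)n+O(\sqrt{n\log\log n})$ times, and the same estimate holds for the faces of
a control. With the condition $w\le w'$ in (C), this gives the last claim in both
directions.
\end{proof}

\subsection{Invariants}
Define the entropy and the \emph{Dehn invariant} of a stream by
\[
H(wZ)=\sum_i wz_i\lg z_i^{-1},\qquad
D(wZ)=\sum_i wz_i\otimes z_i^{-1}\ \in\ F\otimes_\ZZ F^\times,
\]
and extend both to systems by addition. The tensor product is an $F$-vector space
through its first factor. For a coin,
\begin{equation}\label{eq:Dcoin}
D\dist{a,b}=(a+b)\otimes(a+b)-a\otimes a-b\otimes b.
\end{equation}
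If $V\subset F$ is a $\QQ$-subspace and $G\subset F^\times$ is a subgroup, then
$V\otimes G$ embeds in $F\otimes F^\times$; we use this without comment. Let
$S(\alpha)$ be the semifield generated by the probabilities of all dice in
$\alpha$.

\begin{lemma}[Invariance Lemma]\label{lem:inv}
$H$, $D$ and $S$ are invariant under $\sim$ and $\approx$.
\end{lemma}
\begin{proof}
This is clear for deals. In (T), the edge from $v$ to its $i$th child contributes
to $D$ the sum of $wz_j\otimes\pi_i(v)^{-1}$ over the leaves $j$ below that edge.
The branching probabilities along the path to $j$ multiply to $z_j$, so
collecting terms by leaf gives $D(wZ)$. The map $a\otimes b\mapsto a\lg|b|$ sends
$D$ to $H$. Finally, each $\pi_i(v)$ is a quotient of sums of the $z_j$, and each
$z_j$ is a product of the $\pi_i(v)$.
\end{proof}

\begin{lemma}\label{lem:HD}
In the unknown setting, and in the known setting with algebraic probabilities and
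rates, $H(\alpha)=H(\beta)$ implies $D(\alpha)=D(\beta)$.
\end{lemma}
\begin{proof}
Write $D(\alpha)-D(\beta)=\sum c_j\otimes b_j$, so that $\sum c_j\log|b_j|=0$.
In the known case, take the $c_j$ algebraic and the $b_j$ positive, algebraic and
multiplicatively independent. By Baker's theorem~\cite[Theorem 2.1]{Baker},
logarithms of algebraic numbers that are linearly independent over $\QQ$ remain
so over the algebraic numbers. Hence all $c_j=0$.

In the unknown case, take the $b_j$ to be pairwise nonassociate irreducible
elements of $\ZZ[p_1,\dots,p_{m-1}]$, with signs that make them positive on some
small ball. If $b_j$ is not constant, continue the identity analytically around a
generic complex zero of $b_j$. Only $\log b_j$ changes, so $c_j=0$. The remaining
$b_j$ are primes, and their $c_j$ vanish at rational points by unique
factorization.
\end{proof}

\subsection{Catalysts}
Two different trees over $\dist{1,1,1,1}$ give
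\[
\dist{1,3}+\dist{1,2}+\dist{1,1}\ \sim\ \dist{1,1,1,1}\ \sim\
\dist{2,2}+\dist{1,1}+\dist{1,1}.
\]
This is the example in the introduction, except for an extra $\dist{1,1}$ on each
side. We call such a common summand a \emph{catalyst}. Here it can be borrowed
from either side by von Neumann's rule, and repaid by running that rule backward.
The next lemma, modeled on Zylev's cancellation theorem for
polyhedra~\cite{Zylev}, does this in general.

\begin{lemma}[Cancellation Lemma]\label{lem:cancel}
Suppose that $\alpha+\gamma\sim\beta+\gamma$, and that $\gamma\preceq N\alpha$
and $\gamma\preceq N\beta$ for a positive integer $N$. Then $\alpha\sim\beta$.
The same holds with irrational deals allowed throughout.
\end{lemma}
\begin{proof}
Since $N\alpha\sim\gamma+\delta$, we have $\alpha+N\alpha\sim\beta+N\alpha$.
Likewise $\alpha+N\beta\sim\beta+N\beta$. Using each of these $N$ times gives
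$2N\alpha\sim N\beta+N\alpha\sim 2N\beta$. Divide all rates by $2N$.
\end{proof}

A \emph{form} will mean a nonzero homogeneous polynomial with nonnegative integer
coefficients, in one variable for each face of a given die. It is \emph{mixed} if
each of its monomials involves at least two variables. Such a monomial of degree
$K$ is the probability of at least $K$ different blocks of length $K$. Therefore:
\begin{itemize}
\item[$(*)$] Mixed forms of degree $K$, whose coefficients add up to at most $K$
in all, are the probabilities of disjoint sets of nonconstant blocks of length
$K$.
\end{itemize}
The following is the block simulation of Mossel and Peres~\cite{MP}, with the
rejected blocks kept.

\begin{lemma}[Borrowing Lemma]\label{lem:borrow}
If the probabilities and rates of $\gamma$ lie in $S(Z)$, then
$e\gamma\preceq Z$ for some $e\in S(Z)$. We can choose $e$ so that, for some $K$,
the quantity $Ke$ is the probability of a set of nonconstant blocks of length $K$.
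\end{lemma}
\begin{proof}
Since $\sum z_i=1$, every element of $S(Z)$ is a quotient of two forms of equal
degree. So there is a form $B$, of degree $k$ say, such that $Ba$ is a form of
degree $k$ for every entry $a$ of every stream $\dist{a_1,\dots,a_s}$ of
$\gamma$. Multiplication by $(z_1z_2)^n$ makes these forms mixed, of degree
$K=k+2n$, and does not change their coefficients. For large $n$, $(*)$ gives
disjoint sets of blocks with probabilities $(z_1z_2)^nBa$.

Take a tree over $Z^K$ that has, for each stream of $\gamma$, a node whose
branches are the sets belonging to its entries. Apply it to
$\frac1KZ^K\sim Z$. This gives $e\gamma\preceq Z$ with $e=(z_1z_2)^nB/K$. For
large $n$, $(*)$ also applies to the form $Ke$.
\end{proof}

To find catalysts we use the following version of the theorem of Jessen, Karpf
and Thorup. The Appendix contains a proof.

\begin{lemma}[Cocycle Lemma]\label{lem:cocycle}
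Let $A\subset F^\times$ contain the positive rationals and be closed under
addition and multiplication, and let $M$ be a module over the ring $R=A-A$.
Assume that $R$ is a localization of a polynomial ring over $\QQ$, or that $M$ is
a vector space over the field of fractions of $R$. If
$[\,\cdot,\cdot\,]\colon A\times A\to M$ satisfies
\[
[a,b]=[b,a],\qquad [a,b]+[a+b,c]=[a,b+c]+[b,c],\qquad [ca,cb]=c[a,b],
\]
then there is $g\colon A\to M$ with
\[
g(ab)=a\,g(b)+b\,g(a),\qquad [a,b]=g(a+b)-g(a)-g(b).
\]
\end{lemma}

\begin{lemma}[Catalyst Lemma]\label{lem:catalyst}
Let $\alpha$ and $\beta$ have probabilities in $S=S(X)$, and let
$D(\alpha)=D(\beta)$.
\begin{itemize}
\item[\rm(a)] If $X$ is any known die, then $\alpha+\gamma\approx\beta+\gamma$
for some $\gamma$ with probabilities in $S$.
\item[\rm(b)] If $X$ is an algebraic die or the unknown source, and all rates lie
in $S$, then $\alpha+\gamma\sim\beta+\gamma$ for some $\gamma$ with probabilities
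and rates in $S$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Lambda$ be the positive reals in (a), and $S$ in (b). Consider the systems
with probabilities in $S$ and rates in $\Lambda$, and let $M$ be the group of
formal differences of their congruence classes. Two systems have the same class
in $M$ exactly when they become congruent after adding a catalyst.

The set $\Lambda$ acts on $M$ by scaling rates, and the action is additive.
Indeed, $(a+a')wZ$ is dealt into $awZ+a'wZ$ by (P) in case (a), and by (C) with
the control $\dist{aw,a'w}$ in case (b). So $M$ is a module over
$\Lambda-\Lambda$. This ring is $\RR$, a number field, or a localization of
$\QQ[p_1,\dots,p_{m-1}]$.

For $a,b\in S$ let $[a,b]$ be the class of $\dist{a,b}$. Two trees over
$\dist{a,b,c}$ give the middle identity of Lemma~\ref{lem:cocycle}, and the other
two are clear. For the resulting $g$, the map $a\mapsto g(a)/a$ is a homomorphism
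from the multiplicative group $S$ to $M$. Hence $r\otimes a\mapsto r\,g(a)/a$
defines a linear map $(\Lambda-\Lambda)\otimes S\to M$. By \eqref{eq:Dcoin} it
sends $D\dist{a,b}$ to $[a,b]$. Binary trees reduce every system to coins, so it
sends the Dehn invariant of any system to its class. Thus $\alpha$ and $\beta$
have the same class.
\end{proof}

\subsection{Peres Algorithm Revisited}
One round of Peres algorithm on $X=\dist{p,q}$ is the congruence
\[
2X\ \sim\ X^2\ \sim\ \dist{pq,pq}+\dist{2pq,\,p^2+q^2}+\dist{p^2,q^2}.
\]
After $\nu$ rounds we have $X\sim r_\nu U_2+\delta_\nu$, where $r_\nu\to H(p)$.
No choice of moves makes such a process stop, or even confines its remainders to
finitely many dice.

\begin{theorem}\label{thm:infinite}
Let $X$ be a coin of known bias $p\ne1/2$. Then $X\not\approx rU_2$ for every
$r$. Moreover, if $X\approx r_\nu U_2+\delta_\nu$ with $r_\nu\to H(p)$, then
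infinitely many different dice occur in the $\delta_\nu$.
\end{theorem}
\begin{proof}
We show that $D(X)$ is not on the real line spanned by $D(U_2)=1\otimes2$.
Suppose it is. If $p$ is irrational, then $p$ and $q$ are linearly independent
over $\QQ$, so $\lg p$ and $\lg q$ are rational. For some $n$, each of $p$ and
$q$ is then a positive rational multiple of one of the linearly independent
numbers $1,2^{1/n},\dots,2^{(n-1)/n}$. As $p+q=1$, both are rational, a
contradiction.

So $p=a/n$ and $q=b/n$ with $a,b,n$ pairwise coprime, and
$nD(X)=n\otimes n-a\otimes a-b\otimes b$. Applying valuations to the second
factor shows that no odd prime divides $a$, $b$ or $n$. Thus $n=2$, again a
contradiction.

If only finitely many dice occurred in the $\delta_\nu$, their rates would tend
to 0, because $H(\delta_\nu)\to0$. Then $r_\nu D(U_2)\to D(X)$ in a
finite-dimensional real vector space, and $D(X)$ would lie on the line.
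\end{proof}

\section{Congruent Dice}
Sections~\ref{sec:rational} and~\ref{sec:real} classify known dice. The remaining
sections treat unknown sources.

\subsection{Rational Dice}\label{sec:rational}
Here the catalysts are explicit: they are fair dice with a prime number of faces.

\begin{theorem}\label{thm:rational}
Let $\alpha$ and $\beta$ have rational probabilities and rates. Then
$\alpha\sim\beta$ if and only if $H(\alpha)=H(\beta)$, and $\beta\preceq\alpha$
if and only if $H(\beta)\le H(\alpha)$.
\end{theorem}
\begin{proof}
Both conditions are necessary by Lemma~\ref{lem:inv}. Let $U_1$ be the empty
system. For positive integers with $a_1+\dots+a_m=n$, the groupings in Shannon's
uniqueness proof~\cite{Shannon} are congruences:
\[
nU_n\sim\dist{a_1,\dots,a_m}+\sum_i a_iU_{a_i},\qquad U_{ab}\sim U_a+U_b.
\]
Hence $\alpha+\gamma_1\sim\gamma_2$ and $\beta+\gamma_3\sim\gamma_4$, where each
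$\gamma_j$ consists of dice $U_\ell$, with $\ell$ prime, at rational rates.

Suppose $H(\alpha)=H(\beta)$; we may assume that this is positive. Then
$\gamma_2+\gamma_3$ and $\gamma_1+\gamma_4$ have equal entropy. The numbers
$\lg\ell$ are linearly independent over $\QQ$, so the two systems contain each
$U_\ell$ at the same total rate, and they are congruent by (P). Therefore
$\alpha+\gamma\sim\beta+\gamma$ for $\gamma=\gamma_1+\gamma_3$.

As in Dijkstra's roulette~\cite{Dijkstra}, the $\ell$ rotations of a nonconstant
block of prime length $\ell$ are distinct and equiprobable. They form a node with
distribution $U_\ell$ and rational rate, whichever stream of $\alpha$ or $\beta$
supplies the blocks. So $\gamma\preceq N\alpha$ and $\gamma\preceq N\beta$ for
large $N$, and Lemma~\ref{lem:cancel} gives $\alpha\sim\beta$.

If $H(\beta)<H(\alpha)$, the difference is $c\lg(a/b)$ for a rational $c>0$ and
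integers $a>b\ge2$. Collect as many faces of $U_{a^n}$ as possible into groups of
size $b^{n+1}$. They form a fraction $\theta\ge1-b(b/a)^n$ of the faces, and
$\theta(n+1)U_b\preceq nU_a$. For large $n$ we have $\theta(n+1)\ge n$, so
$U_a\sim U_b+\delta$ for a rational system $\delta$. Now $\beta+c\delta$ has the
same entropy as $\alpha$, and is congruent to it.
\end{proof}

For example, the die $\frac1{24}\dist{9,8,6,1}$ has entropy exactly $7/4$. So a
fixed finite network converts it into fair bits at rate $7/4$, and another
converts them back.

\subsection{Real and Algebraic Dice}\label{sec:real}
The next theorem is the analogue of the Dehn--Sydler theorem. To describe the
semifields we use Krivine's representation theorem~\cite{Krivine}
(see~\cite[Section 5.4]{Marshall}), which says the following. Let $\mathcal T$ be
a subset of a commutative $\QQ$-algebra that contains the nonnegative rationals
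and is closed under addition and multiplication. Suppose that $\mathcal T$ is
\emph{Archimedean}: for each element $a$ of the algebra, $N-a\in\mathcal T$ for
some integer $N$. If $\chi(a)>0$ for every real-valued ring homomorphism $\chi$
that is nonnegative on $\mathcal T$, then $a\in\mathcal T$.

\begin{theorem}\label{thm:real}
Let $X$ and $Y$ be known dice, and let $\rho>0$.
\begin{itemize}
\item[\rm(a)] $X\approx\rho Y$ if and only if $S(X)=S(Y)$ and $D(X)=\rho D(Y)$.
\item[\rm(b)] Let the probabilities be algebraic. Then $X\sim\rho Y$ if and only
if $\rho\in S(X)=S(Y)$ and $H(X)=\rho H(Y)$. Moreover, $S(X)$ consists of the
elements of the number field $\QQ(X)$ that are positive under every real
embedding that keeps all probabilities of $X$ positive.
\end{itemize}
\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:inv} and, in (b), from the fact that moves
keep all rates in $S=S(X)$. For sufficiency, Lemmas~\ref{lem:HD}
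and~\ref{lem:catalyst} give a catalyst $\gamma$. We show that every stream $wZ$
of the kind allowed in $\gamma$ satisfies $wZ\preceq NX$ for some $N$. The same
argument for $Y$ and $(w/\rho)Z$, followed by Lemma~\ref{lem:cancel}, then proves
the congruence.

In (a), Lemma~\ref{lem:borrow} gives $eZ\preceq X$. Take $N$ with $Ne>w$ and deal
$wZ$ out of $NeZ$.

In (b), first note that every $s\in S$ has $N-s\in S$ for large $N$. Indeed,
$s^d=\sum_{j<d}c_js^j$ for some $d$ and rationals $c_j$, and
\[
(N-s)(1+s+\dots+s^{d-1})=(N-c_0)+\sum_{0<j<d}(N-1-c_j)s^j.
\]
Lemma~\ref{lem:borrow} gives $ewZ\preceq X$. For large $N$, the coin
$C=\dist{1/(Ne),\,1-1/(Ne)}$ has probabilities in $S$, so $e'C\preceq X$ for some
$e'$. Choose an integer $N'$ with $N'e'\ge New$. Dealing $NewZ$ under the control
$N'e'C$ gives $wZ\preceq(N+N')X$.

Finally, $S-S=\QQ(X)$, and $S\cup\{0\}$ is Archimedean by the displayed identity.
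Krivine's theorem gives the description of $S$.
\end{proof}

For example, the real root $x$ of $x^2+x^3=1$ also satisfies $x+x^5=1$. The coins
$\dist{x,x^5}$ and $\dist{x^2,x^3}$ generate the same semifield, and the ratio of
their entropies is $\rho=(x+5x^5)/(2x^2+3x^3)$. So
$\dist{x,x^5}\sim\rho\dist{x^2,x^3}$.

\subsection{Dice of Unknown Distribution}
\begin{theorem}\label{thm:die}
Let $X$ be an unknown die, and let $\alpha$ and $\beta$ have probabilities and
rates in $S(X)$. Then $H(\alpha)=H(\beta)$ if and only if
$X+e\alpha\sim X+e\beta$ for some $e\in S(X)$. If $H(\beta)=H(X)$, then
$X\sim e'\beta+\delta$ for some $e'\in S(X)$ and some system $\delta$ that
consists of streams of $X$.
\end{theorem}
\begin{proof}
If $H(\alpha)=H(\beta)$, Lemmas~\ref{lem:HD} and~\ref{lem:catalyst} give
$\alpha+\gamma\sim\beta+\gamma$. Multiply the rates by the $e$ of
Lemma~\ref{lem:borrow}, and use $e\gamma\preceq X$. The converse is
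Lemma~\ref{lem:inv}.

Now take $\alpha=X$. By Lemma~\ref{lem:borrow}, we have
$\frac1K\dist{Ke,1-Ke}\preceq X$. Use this coin as a control, and then restore
$X$:
\[
(1+\tfrac1K)X\ \sim\ X+eX+(\tfrac1K-e)X\ \sim\ X+e\beta+(\tfrac1K-e)X.
\]
Divide all rates by $1+1/K$.
\end{proof}

The fraction $e'$ may be small, and it may vanish at the boundary of the simplex.
For a coin we can replace it by any rational constant in $(0,1)$, provided the
rates of $\beta$ are bounded.

\subsection{A Coin of Unknown Bias}
Let $X=\dist{p,q}$ be the unknown source. By P\'olya's theorem, a rational
polynomial that is positive on $[0,1]$ is a rational multiple of a form in $p$
and $q$. So $S(X)$ consists of all functions in $\QQ(p)$ that are positive on
$(0,1)$; see~\cite{MP}.

Let $R\subset\QQ(p)$ be the ring of functions with no pole in $[0,1]$, and let
$A=R\cap S(X)$, so that $R=A-A$. Let $A^\times$ be the group of functions in $R$
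that are positive on all of $[0,1]$. Every element of $A$ is uniquely $p^iq^jh$
with $i,j\ge0$ and $h\in A^\times$.

Call a system \emph{tame} if its rates are bounded and its entropy tends to 0 as
$p\to0$ and as $p\to1$. Moves preserve tameness, so only tame systems can be
obtained from $X$. A stream $\dist{a,b}$ is tame exactly when $a,b\in A$ and $ab$
vanishes at both endpoints. Call a stream \emph{slow} if its rate lies in $pqA$.

\begin{theorem}\label{thm:coin}
Let $\alpha$ and $\beta$ be tame, and let $\eps>0$ be rational. Then
$\alpha+\eps X\sim\beta+\eps X$ if and only if $H(\alpha)=H(\beta)$.
\end{theorem}

The term $\eps X$ cannot be dropped in general. Moves preserve the existence of a
stream whose rate is bounded away from 0, so $pX+qX\not\sim X$.

The catalyst of Lemma~\ref{lem:catalyst} need not be tame. A fair coin at a
constant rate, for example, cannot be borrowed when $p$ is near 0. We prove that
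every tame system can be borrowed, and that a tame catalyst exists.

\begin{lemma}\label{lem:tameborrow}
Every tame system $\gamma$ satisfies $\gamma\preceq NX$ for some integer $N$.
\end{lemma}
\begin{proof}
Call a stream \emph{available} if it is $\preceq NX$ for some $N$. Availability
is preserved by rational scaling, and moves on available streams produce
available streams.

\emph{Step 1: slow streams are available.} Given a die $Z$, clear denominators to
write $z_i=B_i/\sum_jB_j$, where the $B_i$ are forms of equal degree and
$\sum_jB_j\in A^\times$. The forms $pq(p^n+q^n)B_i$ are mixed, and the sum of
their coefficients does not depend on $n$. By $(*)$, for large $n$ they are the
branches of a node in a tree on blocks. So $w_ZZ$ is available for some
$w_Z\in pqA^\times$.

Now let $w\in pqA$. Choose $N$ with $w<Nw_Z$ on $(0,1)$, let $C$ be the coin of
bias $w/(Nw_Z)$, and choose $N'$ with $N'w_C\ge Nw_Z$. Dealing $Nw_ZZ$ under the
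control $N'w_CC$ produces $wZ$.

\emph{Step 2: if $z(0)=1$, then $q\dist{z,1-z}$ is available.} The ratio
$\log z/\log q$ is bounded on $(0,1)$. So $qz>q^k$ there for some $k\ge2$, and
$x=qz-q^k$ lies in $pqA$. Two trees over $\dist{q^k,x,q(1-z)}$ give
\[
\dist{q^k,\,q-q^k}+\dist{x,\,q(1-z)}\ \sim\ q\dist{z,1-z}+\dist{q^k,x}.
\]
On the left, the first stream is a node of a tree over $X^k$ and the second is
slow.

\emph{Step 3: a tame coin $wZ$ with $w(1)=0$ is available.} By Step 1 we may
assume $c=w(0)>0$. Then $Z$ is deterministic at $p=0$. For large $N$, the
function $y=w+Npq-cq$ lies in $pqA$. The streams $cqZ$ and $yZ$ are available by
Steps 2 and 1. The coins with odds $cq:y$ and $w:Npq$ are deterministic at 0, so
by Step 2 they are available at a rate $N'q\ge w+Npq$. Use the first as a control
to merge $cqZ$ and $yZ$ into $(w+Npq)Z$. Use the second to deal out $wZ$.

By symmetry, the same holds when $w(0)=0$. Any tame coin satisfies
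$wZ+NX\sim pwZ+qwZ+NX$ for an integer $N\ge w$, so it is available. Binary trees
reduce every tame system to tame coins.
\end{proof}

\begin{lemma}\label{lem:tamecat}
If $\alpha$ and $\beta$ are tame and $D(\alpha)=D(\beta)$, then
$\alpha+\gamma\sim\beta+\gamma$ for some tame $\gamma$.
\end{lemma}
\begin{proof}
Let $M$ be the group of formal differences of congruence classes of tame systems,
and let $M'$ be the subgroup generated by the slow streams. We must show that $D$
is injective on $M$.

\emph{Step 1: $M$ is an $R$-module.} Fix a tame stream $wZ$, and for $a\in A$ let
$\psi(a)$ be the class of $awZ$. We need $\psi(a+a')=\psi(a)+\psi(a')$. This
holds by (P) if $a/a'$ is a rational constant. It holds by (C) if $aa'\in pqA$,
since the control $\dist{aw,a'w}$ is then tame.

In particular $\psi(a)=\psi(pa)+\psi(qa)$. By symmetry it therefore suffices to
treat $a,a'$ that vanish at 1, and we may assume that neither vanishes at 0. Put
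$c=a'(0)/a(0)$. Then $a'-ca\in pqR$, so $a'+x=ca+y$ for some $x,y\in pqA$. The
two cases already known give
\[
\psi(a+a')+\psi(x)=\psi\bigl((1+c)a+y\bigr)=\psi(a)+\psi(ca+y)
=\psi(a)+\psi(a')+\psi(x).
\]
So the action of $A$ extends to $R$. The map $D$ is $R$-linear, and $M'$ is a
submodule.

\emph{Step 2: $D$ is injective on $M'$.} For $a,b\in A$ let $[a,b]$ be the class
of $\dist{pqa,pqb}$. These classes generate $M'$. The ring $R$ is a localization
of $\QQ[p]$, so Lemma~\ref{lem:cocycle} gives $g\colon A\to M$. For $a=p^iq^jh$,
\[
g(a)=\frac{ia}{p}\,g(p)+\frac{ja}{q}\,g(q)+a\,\frac{g(h)}{h},\qquad
a\otimes a=\frac{ia}{p}\,(p\otimes p)+\frac{ja}{q}\,(q\otimes q)+a\otimes h,
\]
with all coefficients in $R$. The sum
$L=R(p\otimes p)\oplus R(q\otimes q)\oplus(R\otimes A^\times)$ is direct, its
first two summands are free, and $h\mapsto g(h)/h$ is a homomorphism. So there is
an $R$-linear map $G\colon L\to M$ with $G(a\otimes a)=g(a)$ for all $a\in A$.
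By \eqref{eq:Dcoin}, $G\bigl(D(\mu)/(pq)\bigr)=\mu$ for every generator $\mu$ of
$M'$, and hence for all $\mu\in M'$.

\emph{Step 3: the kernel of $D$ lies in $M'$.} Work modulo $M'$. For a coin
$\dist{z,1-z}$ with $z(0)=1$, let $\{z\}$ be the class of $q\dist{z,1-z}$. Since
$p\{z\}=0$, we have $r\{z\}=r(0)\{z\}$ for all $r\in R$. Two trees over
$q\dist{zz',z(1-z'),1-z}$ give
\[
q\dist{z,1-z}+qz\dist{z',1-z'}\ \sim\ q\dist{zz',1-zz'}+q\dist{z(1-z'),1-z}.
\]
The last stream is slow, so $\{zz'\}=\{z\}+\{z'\}$.

Let $D(\mu)=0$, and write $\mu$ as a signed sum $\sum\pm w_j\dist{z_j,1-z_j}$ of
tame coins. Let $J$ be the set of $j$ with $w_j(0)>0$, and order the faces so
that $z_j(0)=1$ for $j\in J$. The other terms become slow when multiplied by $q$,
so
\[
q\mu\equiv\sum_{j\in J}\pm w_j(0)\{z_j\}\pmod{M'}.
\]
Evaluating the first factor of $D(\mu)\in R\otimes F^\times$ at $p=0$ gives
$\sum_{j\in J}\pm w_j(0)\otimes z_j=0$ in $\QQ\otimes F^\times$. Thus
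$\prod_{j\in J}z_j^{\pm nw_j(0)}=1$ for some positive integer $n$ that clears the
denominators. Move the negative powers to the other side and use
$\{zz'\}=\{z\}+\{z'\}$. This gives $nq\mu\in M'$, so $q\mu\in M'$. By symmetry
$p\mu\in M'$, and therefore $\mu=p\mu+q\mu\in M'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
Necessity is Lemma~\ref{lem:inv}. If $H(\alpha)=H(\beta)$, then
Lemmas~\ref{lem:HD}, \ref{lem:tamecat} and~\ref{lem:tameborrow} give
$\alpha+NX\sim\beta+NX$. Using this $n$ times gives $n\alpha+NX\sim n\beta+NX$.
Take $n>N/\eps$, add $(n\eps-N)X$ to both sides, and divide all rates by $n$.
\end{proof}

For a single die, the entropy identity forces the coin to be recoverable from the
die, and the term $\eps X$ can be cancelled.

\begin{theorem}\label{thm:single}
Let $Y=\dist{y_1,\dots,y_m}$ have probabilities in $\QQ(p)$ that are positive on
$(0,1)$, and let $k$ be a positive integer. Then $Y\sim kX$ if and only if
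$H(Y)=kH(p)$.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:inv}. Suppose $H(Y)=kH(p)$. By Theorem~\ref{thm:coin}
and Lemma~\ref{lem:cancel}, it suffices to show $X\preceq NY$ for some $N$.
Lemma~\ref{lem:HD} gives
\begin{equation}\label{eq:DY}
\sum_i y_i\otimes y_i=k(p\otimes p+q\otimes q).
\end{equation}
The die $Y$ is deterministic at both endpoints. Evaluating the first factors
there shows that, after renaming, $y_1=q^k$ and $y_2=p^k$. If $k=1$ we are done,
so let $k\ge2$.

\emph{Step 1: an element of $\QQ[y_1,\dots,y_m]$ that is positive on $[0,1]$ is a
rational multiple of a form in the $y_i$.} The polynomials in the $y_i$ with
nonnegative rational coefficients include $y_i$ and $1-y_i$, so they form an
Archimedean set. A homomorphism $\chi$ in Krivine's theorem is a point of the
curve parametrized by $Y$. It is therefore evaluation at some
$\zeta\in\CC\cup\{\infty\}$ at which all $y_i(\zeta)$ are finite and nonnegative.
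We must show that $\zeta\in[0,1]$.

Apply the order of vanishing at $\zeta$ to the second factors in \eqref{eq:DY}.
The left side becomes nonnegative, so $\zeta\ne\infty$. If $\zeta\ne0,1$, the
right side becomes 0, so all $y_i(\zeta)>0$. Now apply
$b\mapsto\lg|b(\zeta)|$ to the second factors. By Gibbs' inequality, for
$0<t<1$,
\[
k\bigl(t\lg|\zeta|+(1-t)\lg|1-\zeta|\bigr)=\sum_iy_i(t)\lg y_i(\zeta)\le-kH(t).
\]
Taking $t=|\zeta|/(|\zeta|+|1-\zeta|)$ gives $|\zeta|+|1-\zeta|\le1$, so
$\zeta\in[0,1]$.

\emph{Step 2: some polynomial $b\in A^\times$ satisfies
$b\,\QQ[p]\subset\QQ[p^k,q^k]$.} The quotient $Q=\QQ[p]/\QQ[p^k,q^k]$ is a
finitely generated module over $\QQ[p^k,q^k]$. Fix $t\in[0,1]$. A common complex
root $\zeta$ of $p^k-t^k$ and $q^k-(1-t)^k$ has $|\zeta|=t$ and
$|1-\zeta|=1-t$, so $\zeta=t$. This root is simple for at least one of the two
polynomials, so they generate the ideal $(p-t)$ of $\CC[p]$. Hence
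$Q\otimes\CC=\mathfrak n(Q\otimes\CC)$, where $\mathfrak n$ is the ideal they
generate in $\CC[p^k,q^k]$. By Nakayama's lemma, the annihilator of $Q$ does not
vanish at $t$. Let $b$ be the sum of the squares of a finite set of generators of
this annihilator.

\emph{Step 3: $X\preceq NY$.} The probabilities of any die $Z$ can be written as
\[
z_i=(1-y_1)^{s_i}(1-y_2)^{t_i}h_i,\qquad s_i,t_i\ge0,\quad h_i\in A^\times,
\]
and $1-y_1$ and $1-y_2$ are forms in the $y_j$. Multiply by $b$ and by a common
denominator of the $h_i$ that lies in $A^\times$. Steps 1 and 2 then give
$z_i=B_i/\sum_jB_j$, where the $B_i$ are forms of equal degree in the $y_j$ and
$\sum_jB_j\in A^\times$.

Step 1 of Lemma~\ref{lem:tameborrow} now applies to the source $Y$, with the
mixed form $(1-y_1)(1-y_2)(y_1^n+y_2^n)\in pqA^\times$ in place of
$pq(p^n+q^n)$. So every slow stream is $\preceq NY$ for some $N$. In particular
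this holds for $\dist{q-q^k,\,p-p^k}$. Also
$\dist{q^k,p^k,1-q^k-p^k}\preceq Y$. A backward tree combines these two into
$\dist{q^k,p^k,q-q^k,p-p^k}$, and this die has a tree with root $\dist{q,p}$.
\end{proof}

\subsection{Peres-Style Recursions from Entropy Identities}
A tree on blocks gives an entropy identity with polynomial weights. There are
other identities, such as the average of \eqref{eq:peres} with
\[
H(p)=q\,H\!\left(\frac{p}{1+p}\right)+\frac{H(p^2)}{1+p}.
\]
Theorem~\ref{thm:coin} lets us start from the identity and obtain the algorithm.

\begin{corollary}\label{cor:rec}
Let $r,w_i,f_i\in\QQ(p)$, where $r$ and the $w_i$ are positive and bounded on
$(0,1)$ and $0<f_i<1$ there. Suppose that, for some $m\ge2$, the entropy $H$ is a
fixed point of
\[
T(h)(p)=r(p)\lg m+\sum_{i=1}^lw_i(p)\,h(f_i(p)).
\]
For each rational $\eps\in(0,1)$, one finite network, independent of $p$, turns
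$p$-tosses $x$ into the following independent sequences:
\begin{center}
\begin{tabular}{c|c|c}
\hline
sequence & contents & rate\\
\hline
$\Psi_1(x)$ & fair $m$-sided rolls & $(1-\eps)r(p)$\\
$u_0(x)$ & $p$-tosses & $\eps$\\
$u_i(x)$, $1\le i\le l$ & $f_i(p)$-tosses & $(1-\eps)w_i(p)$\\
\hline
\end{tabular}
\end{center}
If the network is applied recursively to $u_0(x),\dots,u_l(x)$, then all outputs
of $\Psi_1$ are independent fair rolls. As the depth grows, their total rate in
bits tends to $\lim_\nu T^\nu(0)$. In particular, the recursion reaches the
entropy bound whenever $T^\nu(0)\to H$.
\end{corollary}
\begin{proof}
The system $\beta=rU_m+\sum_iw_i\dist{f_i,1-f_i}$ is tame and has entropy $H(p)$.
Theorem~\ref{thm:coin} gives
\[
X\sim(1-\eps)X+\eps X\sim(1-\eps)\beta+\eps X,
\]
and Lemma~\ref{lem:network} gives the network. It is correct for every bias, so
exactness follows by induction on the depth. The rate at depth $\nu$ is
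$T_\eps^\nu(0)$, where $T_\eps(h)=(1-\eps)T(h)+\eps h$. Both operators are
monotone, commute with pointwise limits, and have the same fixed points, among
them $H$. So the iterates of 0 under either operator increase to the least
nonnegative fixed point.
\end{proof}

\section*{Appendix: The Proof of the Cocycle Lemma}
We use the standard argument that splits a square-zero extension of rings.

\begin{proof}[Proof of Lemma~\ref{lem:cocycle}]
On $A\times M$ define
\[
(a,x)+(b,y)=(a+b,\;x+y+[a,b]),\qquad (a,x)(b,y)=(ab,\;ay+bx).
\]
The multiplication is commutative and associative, with unit $(1,0)$. The three
hypotheses say that the addition is commutative and associative and that the
distributive law holds. Addition is cancellative, so $A\times M$ embeds in its
ring of differences $E$.

Projection to the first coordinate extends to a surjection $E\to R$. The map
$x\mapsto(a,x)-(a,0)$ does not depend on $a$, and it identifies $M$ with the
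kernel. An element $(b,y)$ acts on this kernel as multiplication by $b$, so
$M^2=0$. An element of $E$ is therefore invertible whenever its image in $R$ is.
In particular $E$ is a $\QQ$-algebra.

We claim that $E\to R$ has a section $\sigma$ that is a ring homomorphism. If $R$
is a localization of a polynomial ring, lift the variables arbitrarily. The
denominators then go to invertible elements, so this defines $\sigma$.

In the other case, invert all elements of $E\setminus M$. This leaves $M$
unchanged and replaces $R$ by its field of fractions, so we may assume that $R$
is a field. By Zorn's lemma, take a section on a maximal subfield, and suppose
that $t\in R$ lies outside that subfield. Let $\tilde t$ be a lift of $t$. If $t$
is transcendental over the subfield, extend the section by $t\mapsto\tilde t$.
Otherwise $t$ has a minimal polynomial $f$, and $f'(t)\ne0$ in characteristic 0.
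Since $M^2=0$, the element $\tilde t-f(\tilde t)/f'(\tilde t)$ is a root of $f$
in $E$, and we extend the section by sending $t$ to it. Either way maximality is
contradicted, which proves the claim.

For $a\in A$ write $\sigma(a)=(a,g(a))$. The equations
$\sigma(ab)=\sigma(a)\sigma(b)$ and $\sigma(a+b)=\sigma(a)+\sigma(b)$ are the two
required identities.
\end{proof}

\end{document}
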